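# Graph Matching: No Small Linear Relaxation Is Safe

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph matching is usually attacked by relaxing it. On correlated random graphs, an intractable indefinite relaxation is known to be exact, while the standard convex relaxation is not. The customary remedy for a weak convex relaxation is to add variables and valid inequalities, and we determine how many are needed. For correlated Erdős–Rényi graphs and stochastic block models of constant density, at any fixed correlation $0<\rho<1$, the smallest exact linear relaxation has size $n^{\Theta(\log n)}$. The lower bound is unconditional, and it covers every linear or second-order cone program whose feasible region does not depend on the graphs. We also locate the noise level at which this barrier appears: polynomial size suffices if $1-\rho\le n^{-1/2-\varepsilon}$, and size $n^{\Omega(\log n)}$ is necessary if $1-\rho\ge n^{-1/2+\varepsilon}$.

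## 1 Introduction

Aligning the vertices of two networks is a basic task in pattern recognition, computer vision and connectomics. For graphs on $[n]=\{1,\dots,n\}$ with adjacency matrices $A'$ and $B$, the graph matching problem asks for a minimizer of

$$\Delta(P):=\|A'-PBP^T\|_F^2=\#\{(i,i'):A'_{i,i'}\ne B_{\pi(i),\pi(i')}\}$$

over the set $\varPi$ of permutation matrices. We identify $P$ with the permutation $\pi$ for which $P_{i,\pi(i)}=1$.

Lyzinski, Fishkind, Fiori, Vogelstein, Priebe and Sapiro [1] compared two relaxations of this problem to doubly stochastic matrices $D$. On sufficiently correlated random graphs, the indefinite objective $-\langle A'D,DB\rangle$ is minimized at the true alignment, but no efficient general method for minimizing it is known. The convex objective $\|A'D-DB\|_F^2$ is easy to minimize, but the true alignment is not a minimizer at any fixed correlation below one. They read this as a trade-off between tractability and correctness. For Gaussian weights, the noise level at which the convex solution departs from the truth has since been located [2], [3].

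These negative results concern one convex objective. The quadratic assignment literature offers far stronger relaxations, built from auxiliary variables and valid inequalities [4], [5], and one may hope that some such program of polynomial size escapes the trade-off. Theorem 1 shows that no linear program does. It also gives the size at which linear programs become exact, and the largest order of noise that polynomial size can tolerate.

### 1.1 Correlated random Bernoulli graphs

We use the model of [1]. Let $\Lambda\in[0,1]^{n\times n}$ be symmetric and hollow, and let $\rho\in[0,1]$. Adjacency matrices $A,B$ are *$\rho$-correlated Bernoulli$(\Lambda)$* if the pairs $(A_{i,j},B_{i,j})$, $i<j$, are independent, and each consists of two Bernoulli$(\Lambda_{i,j})$ variables with correlation $\rho$. Thus

$$\mathbb P(A_{i,j}\ne B_{i,j})=2(1-\rho)\Lambda_{i,j}(1-\Lambda_{i,j}).$$

Throughout, $\Lambda_{i,j}\in[\alpha,1-\alpha]$ for $i\ne j$, where $\alpha$ is fixed. We call $\Lambda$ a *block model* if $[n]$ is partitioned into blocks of at least $\alpha n$ vertices and, for $i\ne j$, $\Lambda_{i,j}$ depends only on the blocks of $i$ and $j$. A single block gives correlated Erdős–Rényi graphs.

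Both $\Lambda$ and $\rho$ may depend on $n$. A statement holds *almost always* if, with probability one, it fails for only finitely many $n$. Our failure probabilities are all summable, so the Borel–Cantelli lemma applies.

### 1.2 Linear relaxations

We follow the standard framework of extended formulations [6], [7]. A *linear relaxation of size $R$* has three ingredients:

- a polyhedron $\mathcal Z$, of any dimension, defined by $R$ linear inequalities and any number of equations;
- a point $z_P\in\mathcal Z$ for each $P\in\varPi$;
- for each pair of graphs, an affine objective $\ell$ with $\ell(z_P)=\Delta(P)$ for all $P$.

The polyhedron and the points $z_P$ may depend arbitrarily on $n,\Lambda,\rho$, but not on the observed graphs. We assume no symmetry and no bound on the coefficients. The *value* of the relaxation is $\inf_{\mathcal Z}\ell$, and a *solution* is a minimizer.

The main example is the Sherali–Adams relaxation [5]. Call $(i,j)\in[n]^2$ a *cell*, with row $i$ and column $j$. Two distinct cells *clash* if they share a row or a column. A *matching* is a set of cells without clashes, so a permutation is a matching of size $n$. For a set $M$ of cells, let $x_M(\pi)$ be the indicator of $M\subseteq\pi$.

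For $d\ge2$, the relaxation $\mathrm{SA}_d$ has a variable $z_M\ge0$ for each matching with $|M|\le d$. It requires $z_\emptyset=1$. Whenever $|M|<d$, it also requires $\sum_e z_{M\cup\{e\}}=z_M$ for each row and each column missed by $M$, where $e$ runs over the cells of that row or column that do not clash with $M$. The point $z_P$ has coordinates $x_M(\pi)$, and

$$\ell(z)=\sum_{i\ne i',\,j\ne j'}z_{\{(i,j),(i',j')\}}\,(A'_{i,i'}-B_{j,j'})^2 .$$

The size of $\mathrm{SA}_d$ is at most $n^{2d}$.

Already $\mathrm{SA}_2$, the relaxation of Adams and Johnson [4], is at least as strong as the convex relaxation. Indeed, the matrix $D_{i,j}:=z_{\{(i,j)\}}$ is doubly stochastic, and

$$(A'D-DB)_{i,j}=\sum_{i'\ne i,\,j'\ne j}z_{\{(i,j'),(i',j)\}}\,(A'_{i,i'}-B_{j',j}).$$

The weights in this sum total at most one, so Cauchy–Schwarz gives $\|A'D-DB\|_F^2\le\ell(z)$.

### 1.3 The main result

**Theorem 1.** *Fix $\alpha\in(0,1/2)$ and $\varepsilon\in(0,1/10]$. There are a constant $c>0$ and an integer $C$, depending only on $\alpha$ and $\varepsilon$, for which the following holds. Let $A,B$ be $\rho$-correlated Bernoulli$(\Lambda)$, let $P^*\in\varPi$ be uniformly random and independent of them, and let $A':=P^*AP^{*T}$.*

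*a) If $\Lambda$ is a block model, then any sequence of linear relaxations of size at most $n^{c\log n}$ almost always has value at most $7n^{(3+\varepsilon)/2}$. If also $1-\rho\ge n^{-1/2+\varepsilon}$, then almost always*
$$\min_{P\in\varPi}\Delta(P)\ge \alpha(1-\rho)n^2/2,$$
*so that neither $z_{P^*}$ nor any other $z_P$ is a solution.*

*b) For any $\Lambda$, if $1-\rho\le n^{-1/2-\varepsilon}$, then almost always $z_{P^*}$ is the unique solution of $\mathrm{SA}_C$.*

*c) For any $\Lambda$, if $d:=\lceil C\rho^{-2}\log n\rceil\le n$, then almost always $z_{P^*}$ is the unique solution of $\mathrm{SA}_d$.*

For block models at fixed $\rho\in(0,1)$, parts *a* and *c* show that the smallest exact linear relaxation has size $n^{\Theta(\log n)}$. Relaxations of polynomial size report at most $n^{3/2+o(1)}$ disagreements when the truth is of order $n^2$. Parts *a* and *b* show that the required size jumps from polynomial to $n^{\Theta(\log n)}$ at noise $1-\rho=n^{-1/2+o(1)}$.

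Part *a* also covers cutting planes chosen adaptively from a fixed family of $n^{c\log n}$ valid inequalities, since it applies to the polyhedron defined by the whole family. Section 5 extends it to convex quadratic constraints and to small semidefinite blocks. For block models it contains the negative result of [1], by the comparison above.

### 1.4 Worst-case versus $\rho$-correlated graphs

Exponential lower bounds for general linear programs are known in the worst case [8]. For the isomorphism problem, particular hierarchies are known to fail on specially constructed pairs of graphs [9], [10]. Recent work studies the Weisfeiler–Leman dimension needed to separate graphs at edit distance of order $n^2$ [11], [12]. The edit distance itself can be approximated to within any fixed multiple of $n^2$ in time $n^{O(\log n)}$ [13]. Part *a* with $\rho=0$ shows that linear programs need this size even for two independent random graphs.

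Average-case lower bounds for general linear programs are known for stable sets [14] and for random constraint satisfaction [15]. We know of none for graph matching. The work of Brown-Cohen and Raghavendra [15] is the closest to ours in method, and we share two of its ingredients. One is pseudo-calibration [16]. The other is the decomposition of a distribution into pieces that are fixed on a few coordinates and spread on the rest [17], [18], [19].

Two features of our setting need new arguments. First, permutations do not form a product space. Second, the planted problem is not hard: for Erdős–Rényi graphs with $\rho^2$ above Otter's constant, about $0.338$, counting trees detects the correlation and recovers $P^*$ in polynomial time [20], [21]. The usual low-degree truncation of the likelihood ratio therefore has unbounded variance. We center and truncate in the permutation variables instead.

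## 2 Proof of Theorem 1, part a

We outline the argument first. From the two graphs we build signed weights $\mu$ on permutations, which imitate a distribution on near-isomorphisms. The normalized $\mu$-average of the points $z_P$ satisfies every equation of the relaxation and has a small objective value. The difficulty lies in the inequalities.

The slack of an inequality is an arbitrary nonnegative function on permutations, but it is fixed before the graphs are drawn. We cut it into spread pieces (Lemma 2). On each piece, the average of $\mu$ is a sum of nonnegative terms with small *relative* errors, plus a negligible remainder (Lemmas 3–5). So the inequality holds up to a tiny error (Lemma 6), which is easy to repair.

In this section, all estimates are asserted for $n$ larger than a constant depending on $\alpha$ and $\varepsilon$. Set

$$\beta:=\frac2\alpha,\qquad k:=\Big\lfloor\frac{\varepsilon\log n}{100\log\beta}\Big\rfloor,\qquad \delta:=n^{(\varepsilon-1)/2},\qquad \eta:=n^{-\varepsilon k/4},$$

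and $c:=\varepsilon^2/(4000\log\beta)$. Then $\beta^k\le n^{\varepsilon/100}$ and $\eta\le n^{-9c\log n}$.

Let $\Gamma$ be the group of permutations that preserve every block. Write $\pi^*=\gamma\circ\pi_0$, with $\gamma$ uniform in $\Gamma$ and $\pi_0$ an independent uniform permutation. Condition on $\pi_0$ and rename vertex $i$ of $A'$ as $\pi_0(i)$. The relaxation becomes another relaxation of the same size. Our bounds will be uniform over relaxations, so we may assume that $\pi^*$ is uniform in $\Gamma$.

For the rest of the section we use only cells $e=(i,j)$ with $i$ and $j$ in the same block, and $n_e$ denotes the size of that block. On $\Gamma$, define

$$y_e:=\frac{n_ex_e-1}{n_e-1},\qquad y_M:=\prod_{e\in M}y_e .$$

Thus $y_e=1$ if $e\in\pi$, and $y_e=-1/(n_e-1)$ otherwise. In particular,

$$|y_e|\le x_e+\frac{2}{\alpha n},\qquad \sum_e|y_e|=2n. \tag{1}$$

We write $\nu[f]$ for the integral of $f$ against a measure $\nu$ on $\Gamma$, and reserve $\mathbb E$ for the random graphs. Let $\sigma$ be the uniform distribution on $\Gamma$. For a matching $K$, let $\sigma_K$ be $\sigma$ conditioned on $K\subseteq\pi$. A cell is *free* of $K$ if it shares no row or column with a cell of $K$. Since $s(s-1)\cdots(s-t+1)\ge(s/3)^t$ for $t\le s$,

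$$\sigma_K[x_T]\le\Big(\frac{4}{\alpha n}\Big)^{|T|}\le n^{-7|T|/8} \tag{2}$$

whenever $|K|\le k$ and $T$ is a set of cells free of $K$.

A probability measure $\nu$ is *spread outside $K$* if $|K|\le k$, $\nu\le n^k\sigma_K$ pointwise, and $\nu[x_T]\le n^{-3|T|/4}$ for every set $T$ of cells free of $K$. By (2), $\sigma_K$ is an example. The first lemma is the decomposition of [17], [18], [19] in the form we need.

**Lemma 2.** *For every $q:\Gamma\to[0,1]$, the measure $q\sigma$ can be written as $\sum_t\lambda_t\nu_t+h\sigma$. Here each $\nu_t$ is spread outside some matching, $\lambda_t\ge0$, $\sum_t\lambda_t\le1$, $0\le h\le1$, and $\sigma[h]\le n^{-k/8}$.*

**Proof of Lemma 2:** Start with $h=q$. While $\sigma[h]>n^{-k/8}$, take a largest matching $K$ such that $\sigma[hx_K]\ge n^{-3|K|/4}\sigma[h]$. The empty matching qualifies, so $K$ exists. By (2),

$$n^{-k/8}<\sigma[h]\le n^{3|K|/4}\sigma[x_K]\le n^{-|K|/8},$$

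so $|K|\le k$. Let $\nu$ be $hx_K\sigma$, normalized to have mass one. Its density with respect to $\sigma_K$ is at most $\sigma[x_K]/\sigma[hx_K]\le1/\sigma[h]\le n^k$. The maximality of $K$ gives $\nu[x_T]\le n^{-3|T|/4}$ for sets $T$ of free cells. Remove this piece by replacing $h$ with $h(1-x_K)$. The support of $h$ shrinks, so the process ends. $\blacksquare$

The next lemma is a weak form of the level inequalities known for the symmetric group (see [22]). We prove it directly.

**Lemma 3.** *If $\nu$ is spread outside $K$ and $1\le m\le2k$, then*
$$\sum_Q\nu[y_Q]^2\le n^{-m/5},$$
*where $Q$ ranges over the matchings of $m$ cells free of $K$.*

**Proof of Lemma 3:** By (1) and spreadness,

$$|\nu[y_Q]|\le\big(n^{-3/4}+2/(\alpha n)\big)^m\le(2n^{-3/4})^m. \tag{3}$$

Write $\sum_Q|\nu[y_Q]|=\nu[F]$, where $F=\sum_Q\pm y_Q$. Let $r$ be the least even integer with $r\ge k\log n$, and put $N:=rm$ and $L:=N+k=O(\log^3n)$. Jensen's inequality and the density bound give

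$$\nu[F]^r\le n^k\sigma_K[F^r]\le3^r\sum_{e_1,\dots,e_N}\big|\sigma_K[y_{e_1}\cdots y_{e_N}]\big|, \tag{4}$$

where the sum is over all sequences of cells free of $K$.

Fix such a sequence. Form a graph on $[N]$ by joining two indices when their cells are equal or clash, and let $I$ be its set of isolated indices. Expand $\prod_{s\notin I}y_{e_s}$ into monomials $x_T$. Conditionally on $K\cup T\subseteq\pi$, the permutation acts independently on different blocks.

Consider a block of size $n'$ that contains $t$ cells of $K\cup T$ and $\kappa\ge1$ cells with index in $I$. The conditional mean of $\prod(n'x_e-1)$ over these $\kappa$ cells is $\Phi(1/n')$, where

$$\Phi(\zeta):=\sum_{s=0}^{\kappa}(-1)^{\kappa-s}\binom{\kappa}{s}\prod_{i=0}^{s-1}\frac1{1-(t+i)\zeta}.$$

For $j\ge1$, the coefficient of $\zeta^j$ in the logarithm of the product is a polynomial in $s$ of degree $j+1\le2j$. Hence the coefficient of $\zeta^j$ in the product itself is a polynomial in $s$ of degree at most $2j$. The alternating sum is a $\kappa$-th finite difference in $s$, so $\Phi$ vanishes to order at least $\kappa/2$ at zero.

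Since $t+\kappa\le L$, each product has modulus at most $(1-1/(2L))^{-L}\le2$ on the disc $|\zeta|\le1/(2L^2)$. The Schwarz lemma now yields

$$|\Phi(1/n')|\le2^{\kappa+1}(2L^2/n')^{\kappa/2}\le(6L/\sqrt{n'})^{\kappa}.$$

Put $\tilde y_e:=(n_ex_e+1)/(n_e-1)$. Summing over the monomials $x_T$ with the absolute values of their coefficients, we get

$$\big|\sigma_K[y_{e_1}\cdots y_{e_N}]\big|\le\prod_{s\in I}\frac{6L}{(n_{e_s}-1)\sqrt{n_{e_s}}}\cdot\sigma_K\Big[\prod_{s\notin I}\tilde y_{e_s}\Big].$$

To sum this bound, assign to each sequence a rooted spanning forest of its graph. There are at most $N^N$ rooted forests on $[N]$. Fix one, fix $\pi$, and sum over the cells from the leaves to the roots.

- An isolated index contributes at most $7L\sum_{\text{blocks}}\sqrt{n'}\le7L\sqrt{n/\alpha}$.
- A non-root index contributes at most $6$, because $\tilde y$ sums to at most $3$ along any row or column.
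- The root of a tree with at least two indices contributes at most $3n$. There are at most $(N-|I|)/2$ such roots.

The sum in (4) is therefore at most $(7L^2\sqrt{n/\alpha})^N$, and so $\nu[F]\le3(7L^2\sqrt{n/\alpha})^m$. Multiplying by (3) gives

$$\sum_Q\nu[y_Q]^2\le(42L^2\alpha^{-1/2}n^{-1/4})^m\le n^{-m/5}.\qquad\blacksquare$$

We now bring in the graphs. Let $\bar A_{i,i'}$ and $\bar B_{j,j'}$ be the off-diagonal entries of $A'$ and $B$, standardized to mean zero and variance one. For a matching of two cells $e=(i,j)$ and $f=(i',j')$, put $W_{ef}:=\bar A_{i,i'}\bar B_{j,j'}$. Since $\Lambda_{i,i'}=\Lambda_{j,j'}$,

$$1+W_{ef}=\begin{cases}1/\Lambda_{i,i'}&\text{if }A'_{i,i'}=B_{j,j'}=1,\\ 1/(1-\Lambda_{i,i'})&\text{if }A'_{i,i'}=B_{j,j'}=0,\\ 0&\text{otherwise.}\end{cases}$$

For a matching $M$, set $w(M):=\prod_{\{e,f\}\subseteq M}(1+W_{ef})$. This weight is nonnegative, and it vanishes unless $M$ is a partial isomorphism.

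Suppose that $U$ and $Q$ are disjoint and $U\cup Q$ is a matching. For $T\subseteq Q$, let $w(T|U)$ be the product of $1+W_{ef}$ over the pairs in $U\cup T$ that are not contained in $U$. Define

$$\psi(Q|U):=\sum_{T\subseteq Q}(-1)^{|Q\setminus T|}w(T|U)=\sum_H\prod_{\{e,f\}\in H}W_{ef}. \tag{5}$$

In the last sum, $H$ ranges over the graphs on $U\cup Q$ with no edge inside $U$ and no isolated vertex in $Q$. The two expressions agree by inclusion–exclusion. The first shows that $|\psi(Q|U)|\le\beta^{2k|Q|}$ when $|U\cup Q|\le2k$.

Our signed weights, and the corresponding linear functional, are

$$\mu:=\sum_{|M|\le2k}(1-\delta)^{|M|}\,\psi(M|\emptyset)\,y_M,\qquad \mathcal L(f):=\sigma[f\mu],$$

where $M$ ranges over matchings.

**Lemma 4.** *Let $U$ be a matching, let $m\ge1$ with $|U|+m\le2k$, and let $r\ge2$ be even with $|U|\le rm\le4k$. Let $X=\sum_Qu(Q)\psi(Q|U)$, where the coefficients are nonrandom and $Q$ ranges over the sets of $m$ new cells that extend $U$ to a matching. Then*
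$$(\mathbb EX^r)^{1/r}\le n^{\varepsilon m/9}\|u\|_2 .$$

**Proof of Lemma 4:** Let $\mathbb E_0$ denote expectation when $A'$ and $B$ are independent Bernoulli$(\Lambda)$ graphs. Expand $\mathbb E_0X^{2r}$ as a sum over tuples $(Q_1,\dots,Q_{2r})$.

Suppose that a row $i$ occurs in exactly one $Q_s$. By (5), every monomial of $\psi(Q_s|U)$ contains some $\bar A_{i,i'}$ to the first power. No other factor involves this variable, so the tuple contributes zero. The same holds for columns.

List the cells of each $Q_s$ by increasing row, so that $|u|$ becomes a function of $2m$ indices, extended by zero. Classify the remaining tuples by which of their $2rm$ row indices coincide and which of their $2rm$ column indices coincide. There are at most $(2rm)^{4rm}$ patterns.

Within a pattern, every summation index occurs in at least two of the factors $|u(Q_s)|$, and at most once in each. For two or more nonnegative functions we have $\sum_t\prod_sf_s(t)\le\prod_s\|f_s\|_2$. Summing out one index at a time therefore bounds $\sum\prod_s|u(Q_s)|$ by $\|u\|_2^{2r}$. Hence

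$$(\mathbb E_0X^{2r})^{1/2}\le\big(\beta^{2k}(8k)^2\big)^{rm}\|u\|_2^r. \tag{6}$$

We pass to correlated graphs by a likelihood ratio computation like the one in [20]. For edge sets $G$ and $H$, let $\bar A_G$ and $\bar B_H$ be the corresponding products of entries. The functions $\bar A_G\bar B_H$ form an orthonormal basis under $\mathbb E_0$. Under the true law,

$$\mathbb E[\bar A_G\bar B_H]=\rho^{|G|}\,\mathbb P(\pi^*(G)=H).$$

The expansion of $X^r$ in this basis involves only $G$ and $H$ that each span at most $v:=2rm$ vertices. Since $\pi^*(G)$ is uniform on the $\Gamma$-orbit of $G$, the sum of $\mathbb E[\bar A_G\bar B_H]^2$ over such pairs is at most the number of orbits. An orbit is determined by a graph on $v$ labeled vertices together with a block for each vertex. So there are at most $2^{v^2/2}\alpha^{-v}\le\beta^{v^2}$ orbits.

By Cauchy–Schwarz, (6), and $v^2/2\le8k\cdot rm$,

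$$\mathbb EX^r\le\beta^{v^2/2}(\mathbb E_0X^{2r})^{1/2}\le\big(64k^2\beta^{10k}\big)^{rm}\|u\|_2^r .$$

Finally, $64k^2\beta^{10k}\le64k^2n^{\varepsilon/10}\le n^{\varepsilon/9}$. $\blacksquare$

For $U\subseteq K$, put $p(U):=(1-\delta)^{|U|}\delta^{|K\setminus U|}$, and define

$$\omega(K):=\sum_{U\subseteq K}p(U)w(U)\ge0 .$$

This is the mean weight of $K$ after each of its cells is deleted independently with probability $\delta$. The next lemma is the central step, and it is where $\delta$ must exceed $n^{-1/2}$.

**Lemma 5.** *If $\nu$ is nonrandom and spread outside $K$, then*
$$|\nu[\mu]-\omega(K)|\le\omega(K)/3+\mathcal E$$
*for a random variable $\mathcal E\ge0$ with $\mathbb E\mathcal E\le\eta$.*

**Proof of Lemma 5:** Split each $M$ in the definition of $\mu$ into $V:=M\cap K$ and $Q:=M\setminus K$. Given $Q$, the set $V$ ranges over the subsets of size at most $2k-|Q|$ of $K_Q$, the set of cells of $K$ that clash with no cell of $Q$. We have $y_V=1$ on the support of $\nu$. Also, $w(U\cup T)=w(U)w(T|U)$ gives

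$$\psi(V\cup Q|\emptyset)=\sum_{U\subseteq V}(-1)^{|V\setminus U|}w(U)\psi(Q|U).$$

Therefore

$$\nu[\mu]=\sum_Q(1-\delta)^{|Q|}\nu[y_Q]\sum_{U\subseteq K_Q}w(U)\psi(Q|U)\sum_{\substack{U\subseteq V\subseteq K_Q\\ |V|\le2k-|Q|}}(-1)^{|V\setminus U|}(1-\delta)^{|V|}.$$

If $|Q|\le k$, the restriction on $|V|$ is vacuous, and the innermost sum equals

$$(1-\delta)^{|U|}\delta^{|K_Q\setminus U|}=p(U)\,\delta^{-|K\setminus K_Q|}.$$

If $|Q|>k$, that sum has modulus at most $2^{|Q|}$, and it is empty unless $|U|+|Q|\le2k$. Grouping the terms by $U$ and by $m=|Q|$, we obtain

$$\nu[\mu]=\sum_{U\subseteq K}p(U)w(U)\Big(1+\sum_{m=1}^kX_{U,m}\Big)+\sum_{U\subseteq K}w(U)\sum_{m=k+1}^{2k-|U|}X_{U,m}. \tag{7}$$

Each $X_{U,m}$ has the form treated in Lemma 4, with

$$|u(Q)|\le2^m\delta^{-|K\setminus K_Q|}\,|\nu[y_Q]|.$$

We next bound $\|u\|_2$. A cell $e\notin K$ is either free of $K$ or clashes with $\chi(e)\in\{1,2\}$ cells of $K$. In the second case $y_e=-1/(n_e-1)$ on the support of $\nu$. At most $2kn$ cells have $\chi(e)=1$, and at most $k^2$ have $\chi(e)=2$. Since $n\delta^2=n^\varepsilon$,

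$$\sum_{e\text{ clashing}}\frac{\delta^{-2\chi(e)}}{(n_e-1)^2}\le\frac4{\alpha^2}\big(2kn^{-\varepsilon}+k^2n^{-2\varepsilon}\big)\le k^2n^{-\varepsilon}.$$

The exponent $|K\setminus K_Q|$ is at most the sum of $\chi(e)$ over the clashing cells of $Q$. Splitting $Q$ into $s$ clashing cells and $m-s$ free cells, and applying Lemma 3 to the free part, we get

$$\|u\|_2^2\le4^m\sum_{s=0}^m(k^2n^{-\varepsilon})^sn^{-(m-s)/5}\le(8k^2n^{-\varepsilon})^m .$$

Let $r_m$ be the least even integer with $r_mm\ge k$. Then $|U|\le r_mm\le4k$, and Lemma 4 gives

$$\big(\mathbb E(4^mX_{U,m})^{r_m}\big)^{1/r_m}\le\big(12k\,n^{\varepsilon/9-\varepsilon/2}\big)^m\le n^{-\varepsilon m/3}. \tag{8}$$

For $m\le k$ we use the pointwise bound $|X|\le4^{-m}+(4^mX)^{r_m}$. We also have $\sum_{m\ge1}4^{-m}=1/3$ and $w(U)\le\alpha^{-k^2}$. Hence (7) gives the asserted inequality with

$$\mathcal E:=\alpha^{-k^2}\sum_{U\subseteq K}\Big(\sum_{m=1}^{k}(4^mX_{U,m})^{r_m}+\sum_{m=k+1}^{2k-|U|}|X_{U,m}|\Big).$$

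By (8), each summand has mean at most $n^{-\varepsilon k/3}$. Thus $\mathbb E\mathcal E\le2k\beta^{k^2}n^{-\varepsilon k/3}\le\eta$. $\blacksquare$

**Lemma 6.** *For every nonrandom $q:\Gamma\to[0,1]$ and every $\tau>0$,*
$$\mathbb P(\mathcal L(q)<-\tau)\le2\eta/\tau .$$

**Proof of Lemma 6:** By Lemma 2, $\mathcal L(q)=\sum_t\lambda_t\nu_t[\mu]+\mathcal L(h)$. By Lemma 5, the negative part of the sum over $t$ has mean at most $\eta$.

For the remainder, write $\mathcal L(h)=\sigma[h]+\sum_{m=1}^{2k}X_m$. Here $X_m$ is as in Lemma 4, with $U=\emptyset$ and $u(Q)=(1-\delta)^m\sigma[hy_Q]$. By (1) and (2),

$$\sum_Q|u(Q)|\le(2n)^m\sigma[h],\qquad\max_Q|u(Q)|\le\Big(\frac6{\alpha n}\Big)^m,$$

so $\|u\|_2^2\le(12/\alpha)^mn^{-k/8}$. Lemma 4 with $r=2$, together with $\varepsilon\le1/10$, gives

$$\sum_m\mathbb E|X_m|\le2k(12/\alpha)^kn^{2\varepsilon k/9-k/16}\le\eta .$$

The negative part of $\mathcal L(q)$ thus has mean at most $2\eta$, and Markov's inequality finishes the proof. $\blacksquare$

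**Proof of Theorem 1, part a:** Apply Lemma 5 to $\sigma_K$ for every matching $K$ of size $0$ or $2$. With probability at least $1-3n^4\eta/\delta$, all the corresponding errors $\mathcal E$ are at most $\delta/3$. Assume that this is so.

For $K=\emptyset$ we have $\omega(K)=1$. Call $K=\{(i,j),(i',j')\}$ a *disagreement* if $A'_{i,i'}\ne B_{j,j'}$. For such $K$ we have $w(K)=0$, so $\omega(K)=1-(1-\delta)^2\le2\delta$ and $\sigma_K[\mu]\le3\delta$. On $\Gamma$, the function $\Delta$ is twice the sum of $x_K$ over the disagreements, and $\mathcal L(x_K)=\sigma[x_K]\sigma_K[\mu]$. Therefore

$$\tfrac12\le\mathcal L(1)\le\tfrac32,\qquad\mathcal L(\Delta)\le3\delta\,\sigma[\Delta]\le3\delta n^2. \tag{9}$$

Now take a relaxation of size $1\le R\le n^{c\log n}$. For $\pi\in\Gamma$, let $q_t(\pi)\ge0$ be the slack of its $t$-th inequality at $z_\pi$. If $q_t$ vanishes on $\Gamma$, that inequality holds at every affine combination of these points, and we ignore it. Otherwise we rescale it so that $\max_\Gamma q_t=1$, and we let $\pi_t$ attain the maximum.

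Put $\tau:=1/(Rn^2)$. By Lemma 6, with probability at least $1-2R^2n^2\eta$ we have $\mathcal L(q_t)\ge-\tau$ for all $t$. Define

$$\mathcal L'(f):=\mathcal L(f)+\tau\sum_tf(\pi_t),\qquad z:=\frac{\mathcal L'(\pi\mapsto z_\pi)}{\mathcal L'(1)}.$$

The point $z$ is an affine combination of the points $z_\pi$, so it satisfies all the equations. Its slack in the $t$-th inequality is $\mathcal L'(q_t)/\mathcal L'(1)\ge0$. Hence $z\in\mathcal Z$, and by (9),

$$\ell(z)=\frac{\mathcal L'(\Delta)}{\mathcal L'(1)}\le2(3\delta n^2+1)\le7n^{(3+\varepsilon)/2}.$$

The total failure probability is at most $n^{-c\log n}$.

It remains to bound the true optimum. Condition on $P^*$ and fix $P\in\varPi$. Each ordered pair of distinct vertices disagrees with probability at least $2(1-\rho)\alpha(1-\alpha)\ge\alpha(1-\rho)$. Changing one pair $(A_{i,j},B_{i,j})$ changes $\Delta(P)$ by at most $4$. If $1-\rho\ge n^{-1/2+\varepsilon}$, McDiarmid's bounded differences inequality gives

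$$\mathbb P\big(\Delta(P)<\alpha(1-\rho)n^2/2\big)\le\exp\{-\alpha^2n^{1+2\varepsilon}/36\}.$$

This remains summable after multiplication by $n!$. $\blacksquare$

## 3 Proof of Theorem 1, part b

The relaxation $\mathrm{SA}_d$ is invariant under relabeling, so in this section and the next we take $P^*=I$. For an integer $g\le n$, partition $[n]$ into *groups* of between $g$ and $2g$ vertices. For a group $S$, put

$$\Delta_S(\pi):=\#\{(s,i):s\in S,\ i\ne s,\ A_{s,i}\ne B_{\pi(s),\pi(i)}\}.$$

Seen from one group, a feasible point is a true distribution on permutations (Lemma 7). A group of sufficiently large constant size cannot be moved without creating nearly $\sqrt n$ disagreements (Lemma 8). At low noise, this cost exceeds anything the move can save.

**Lemma 7.** *Let $z$ be feasible for $\mathrm{SA}_d$ with $d\ge2g+1$. For each group $S$ there is a distribution $\lambda_S$ on $\varPi$ such that $\lambda_S[x_M]=z_M$ for every matching $M$ with at most one row outside $S$. Consequently $\ell(z)=\sum_S\lambda_S[\Delta_S]$. If every $\lambda_S$ is supported on permutations fixing $S$ pointwise, then $z=z_I$.*

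**Proof of Lemma 7:** Draw an injection $\phi:S\to[n]$ with probability $z_\phi$. On the remaining rows and columns, the numbers $z_{\phi\cup\{e\}}/z_\phi$ form a doubly stochastic matrix. By the Birkhoff–von Neumann theorem, $\phi$ can be completed to a random permutation with these marginals. The equations of $\mathrm{SA}_d$ then give $\lambda_S[x_M]=z_M$, and the formula for $\ell$ follows.

Under the last hypothesis, $z_{\{e\}}=0$ for every off-diagonal cell $e$. Then $z_M=0$ whenever $M$ contains such a cell, and the equations force all other coordinates to equal one. $\blacksquare$

Fix a constant $g$ with $\varepsilon2^{g-2}\ge2g+3$, and put $\theta:=n^{1/2-\varepsilon}$.

**Lemma 8.** *Almost always, for every group $S$ and every $\pi$ that moves a vertex of $S$, more than $6g\theta$ pairs $(s,i)\in S\times[n]$ satisfy $B_{s,i}\ne B_{\pi(s),\pi(i)}$.*

**Proof of Lemma 8:** Let $\mathrm{cn}(T)$ be the number of common neighbors of $T$ in $B$. For any $T\subseteq S$, the count in the lemma is at least $|\mathrm{cn}(T)-\mathrm{cn}(\phi T)|$, where $\phi$ is the restriction of $\pi$ to $S$.

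Fix $S$, $\phi$, and $s_0\in S$ with $\phi(s_0)\ne s_0$. Let $\mathcal T$ be the family of subsets of $S$ that contain $s_0$ and not $\phi(s_0)$, so that $J:=|\mathcal T|\ge2^{g-2}$. Consider the integer vector

$$Y:=\big(\mathrm{cn}(T)-\mathrm{cn}(\phi T)\big)_{T\in\mathcal T}.$$

Let $Z:=S\cup\phi(S)$, and define the *type* of a vertex outside $Z$ to be its neighborhood in $Z$. Types are independent, and each type has probability at least $\alpha^{4g}$. A vertex of type $\emptyset$ contributes nothing to $Y$. A vertex of type $T'\in\mathcal T$ is not adjacent to $\phi(s_0)$, so it contributes $v_{T'}:=(\mathbf 1_{T\subseteq T'})_{T\in\mathcal T}$. Ordered by the size of $T'$, these $J$ vectors form a triangular matrix with unit diagonal, so they are linearly independent.

Split $[n]\setminus Z$ into nearly equal sets $I_{T'}$, $T'\in\mathcal T$. Reveal the edges inside $Z$. For each $i\in I_{T'}$, reveal whether its type lies in $\{\emptyset,T'\}$, and reveal the type itself if it does not. Except with probability $\exp\{-\Omega(n)\}$, each $I_{T'}$ retains $\Omega(n)$ vertices of undetermined type.

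Conditionally, $Y$ is a constant plus $\sum_{T'}\xi_{T'}v_{T'}$. The $\xi_{T'}$ are independent, and each is a sum of $\Omega(n)$ independent Bernoulli variables with parameters in $[\alpha^{4g},1-\alpha^{4g}]$. Such a sum takes any given value with probability $O(n^{-1/2})$. Hence $Y$ takes any given value with probability $O(n^{-J/2})$, and

$$\mathbb P(\|Y\|_\infty\le6g\theta)=O(\theta^Jn^{-J/2})=O(n^{-2g-3}).$$

There are at most $n^{2g+1}$ pairs $(S,\phi)$, so the total failure probability is $O(n^{-2})$. $\blacksquare$

**Proof of Theorem 1, part b:** Take $C\ge2g+1$. Call an ordered pair $(s,i)$ *noisy* if $A_{s,i}\ne B_{s,i}$. For each $s$, the expected number of noisy pairs $(s,i)$ is at most $\theta/2$. By Chernoff's bound, almost always this number is at most $\theta$ for every $s$.

Let $z$ be feasible. Let $t_S$ be the $\lambda_S$-probability that some vertex of $S$ is moved, and let $S(i)$ be the group containing $i$. By Lemma 7, under any $\lambda_S$ the vertex $i$ is moved with probability $1-z_{\{(i,i)\}}\le t_{S(i)}$.

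If $\pi$ moves a vertex of $S$, Lemma 8 gives $\Delta_S(\pi)>6g\theta-2g\theta=4g\theta$. Otherwise, $\Delta_S(\pi)$ counts every noisy pair $(s,i)$ with $s\in S$ and $\pi(i)=i$. Thus

$$\lambda_S[\Delta_S]\ge4g\theta\,t_S+\sum_{(s,i)\text{ noisy},\ s\in S}\big(1-t_S-t_{S(i)}\big),$$

with strict inequality if $t_S>0$.

Each group contains the first vertex of at most $2g\theta$ noisy pairs, and the second vertex of at most $2g\theta$. Summing over $S$ therefore gives $\ell(z)\ge\Delta(I)$. Equality forces every $t_S$ to vanish, and then $z=z_I$ by Lemma 7. $\blacksquare$

## 4 Proof of Theorem 1, part c

With groups of logarithmic size, a first moment argument like that of [1] can be run on each group separately. We first recenter the objective, in a way that only shifts it by a constant on the feasible region. This is what allows arbitrary $\Lambda$ and small $\rho$.

Take $g:=\lceil2+144(\alpha\rho)^{-2}\log n\rceil$, and take $C$ large enough that $d\ge2g+1$. Put $v_{i,i'}:=(1-\rho)\Lambda_{i,i'}(1-\Lambda_{i,i'})$ and

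$$\tilde\Delta_S(\pi):=\sum_{s\in S,\ i\ne s}\Big(\mathbf 1_{A_{s,i}\ne B_{\pi(s),\pi(i)}}-v_{s,i}-v_{\pi(s),\pi(i)}\Big).$$

For feasible $z$ and $j\ne j'$, the column equations give $\sum_{s\ne i}z_{\{(s,j),(i,j')\}}=1$. With Lemma 7, this implies

$$\sum_S\lambda_S[\tilde\Delta_S]=\ell(z)-2\sum_{i\ne i'}v_{i,i'}.$$

It therefore suffices to show that, almost always, the identity is the unique minimizer of every $\tilde\Delta_S$.

Fix $S$ and a permutation $\pi$ that moves $m\ge2$ vertices. Let $N$ be the number of pairs $(s,i)$ in the sum with $\{\pi(s),\pi(i)\}\ne\{s,i\}$. Each moved vertex $i$ forms such a pair with each $s\in S\setminus\{i,\pi(i)\}$, so $N\ge m(g-2)$. All other pairs cancel in $\tilde\Delta_S(\pi)-\tilde\Delta_S(I)$.

Every summand of $\tilde\Delta_S(I)$ has mean zero. For each of the $N$ pairs, write $a=\Lambda_{s,i}$ and $a'=\Lambda_{\pi(s),\pi(i)}$. The corresponding summand of $\tilde\Delta_S(\pi)$ has mean

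$$(a-a')^2+\rho\big(a(1-a)+a'(1-a')\big)\ge\alpha\rho .$$

The difference $\tilde\Delta_S(\pi)-\tilde\Delta_S(I)$ depends on at most $2N$ of the independent pairs $(A_{i,j},B_{i,j})$, and each of them can change it by at most $6$. McDiarmid's inequality gives

$$\mathbb P\big(\tilde\Delta_S(\pi)\le\tilde\Delta_S(I)\big)\le\exp\{-\alpha^2\rho^2N/36\}\le n^{-4m}.$$

There are at most $n$ groups, and at most $n^m$ permutations move exactly $m$ vertices. The total failure probability is thus at most $n\sum_{m\ge2}n^{-3m}\le2n^{-5}$. $\blacksquare$

## 5 Quadratic and semidefinite constraints

Part *a* persists when the feasible region is curved, provided that its constraints split into small blocks.

**Theorem 9.** *Theorem 1, part a, also holds when $\mathcal Z$ is defined by equations and $R$ linear matrix inequalities of order at most $b$, provided that $(nR)^b\le n^{c\log n}$.*

A convex quadratic or second-order cone constraint in $N$ variables can be written with $O(N)$ matrix inequalities of order two and some auxiliary variables. For example, $\|x\|^2\le t$ becomes $x_i^2\le t_i$ and $\sum_it_i\le t$. Theorem 9 therefore covers all such feasible regions of polynomial size.

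**Proof of Theorem 9:** We use the setting of Section 2, and put $\tau:=1/(7bRn^2)$. Consider one constraint, and let $\Sigma(\pi)\succeq0$ be its matrix at $z_\pi$, for $\pi\in\Gamma$. We may remove the common kernel of these matrices, since every affine combination of them also vanishes on it.

Choose a probability measure $\lambda$ on $\Gamma$ that maximizes $\det\lambda[\Sigma]$, and apply a congruence so that $\lambda[\Sigma]=I$. Differentiating the determinant toward the point mass at $\pi$ gives $\operatorname{trace}\Sigma(\pi)\le b$. Hence $0\preceq\Sigma(\pi)\preceq bI$.

Take a $\tau$-net of the unit sphere with at most $(3/\tau)^b$ points. For each $v$ in the net, apply Lemma 6 to $v^T\Sigma v/b$ and to $1-v^T\Sigma v/b$. Since $3/\tau\le(nR)^3$, the total failure probability over all constraints is at most $4(nR)^{7b}\eta$, which is summable.

Outside this failure event, and when (9) holds, we have $-b\tau\le v^T\mathcal L(\Sigma)v\le2b$ on the net. It follows that $\|\mathcal L(\Sigma)\|\le2b/(1-2\tau)\le3b$, and then that $\mathcal L(\Sigma)\succeq-7b\tau I$.

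Define $\mathcal L'$ by adding the measure $7b\tau\lambda$ to $\mathcal L$ for each constraint. Then $\mathcal L'(\Sigma)\succeq0$ for every constraint, and the added mass is at most $n^{-2}$. The rest of the proof of part *a* is unchanged. $\blacksquare$

## 6 Conclusions

The trade-off between tractability and correctness observed in [1] holds for linear and second-order cone relaxations as a whole. On correlated block models, polynomial size tolerates noise up to $n^{-1/2+o(1)}$ and no further. At any fixed correlation in $(0,1)$, exactness costs size $n^{\Theta(\log n)}$. The Sherali–Adams relaxations attain both bounds, the second up to the constant in the exponent.

Our lower bound concerns the value and exactness of a relaxation. It does not say that projecting an inexact solution onto $\varPi$ must fail, and it does not cover semidefinite constraints of large order. The dependence of the optimal size on $\rho$, as $\rho\to0$, is also not determined here.

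## References

[1] V. Lyzinski, D. E. Fishkind, M. Fiori, J. T. Vogelstein, C. E. Priebe, and G. Sapiro, "Graph matching: Relax at your own risk," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2016; arXiv:1405.3133.

[2] S. M. Varma, I. Waldspurger, and L. Massoulié, "Graph alignment via Birkhoff relaxation," arXiv:2503.05323, 2025.

[3] L. Massoulié, S. M. Varma, L. Vassaux, and I. Waldspurger, "Phase transition in convex relaxations for graph alignment," arXiv:2606.15581, 2026.

[4] W. P. Adams and T. A. Johnson, "Improved linear programming-based lower bounds for the quadratic assignment problem," *DIMACS Ser. Discrete Math. Theoret. Comput. Sci.*, vol. 16, 1994.

[5] H. D. Sherali and W. P. Adams, "A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems," *SIAM J. Discrete Math.*, 1990.

[6] M. Yannakakis, "Expressing combinatorial optimization problems by linear programs," *J. Comput. System Sci.*, 1991.

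[7] S. O. Chan, J. R. Lee, P. Raghavendra, and D. Steurer, "Approximate constraint satisfaction requires large LP relaxations," *J. ACM*, 2016.

[8] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf, "Exponential lower bounds for polytopes in combinatorial optimization," *J. ACM*, 2015.

[9] A. Atserias and E. Maneva, "Sherali–Adams relaxations and indistinguishability in counting logics," *SIAM J. Comput.*, 2013.

[10] R. O'Donnell, J. Wright, C. Wu, and Y. Zhou, "Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of random graphs," *Proc. SODA*, 2014.

[11] A. Dahan, M. Grohe, D. Neuen, and T. Novotný, "Robust graph isomorphism, quadratic assignment and VC dimension," arXiv:2604.12584, 2026.

[12] "Edit distance and domination within Weisfeiler–Leman classes," arXiv:2612.11574, 2026.

[13] S. Arora, A. Frieze, and H. Kaplan, "A new rounding procedure for the assignment problem with applications to dense graph arrangement problems," *Math. Program.*, 2002.

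[14] G. Braun, S. Fiorini, and S. Pokutta, "Average case polyhedral complexity of the maximum stable set problem," *Math. Program.*, 2016.

[15] J. Brown-Cohen and P. Raghavendra, "Extended formulation lower bounds for refuting random CSPs," *Proc. SODA*, 2020.

[16] B. Barak, S. Hopkins, J. Kelner, P. K. Kothari, A. Moitra, and A. Potechin, "A nearly tight sum-of-squares lower bound for the planted clique problem," *SIAM J. Comput.*, 2019.

[17] M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman, "Rectangles are nonnegative juntas," *SIAM J. Comput.*, 2016.

[18] P. K. Kothari, R. Meka, and P. Raghavendra, "Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs," *Proc. STOC*, 2017.

[19] A. Kupavskii and D. Zakharov, "Spread approximations for forbidden intersections problems," *Adv. Math.*, 2024.

[20] C. Mao, Y. Wu, J. Xu, and S. H. Yu, "Testing network correlation efficiently via counting trees," *Ann. Statist.*, 2024.

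[21] C. Mao, Y. Wu, J. Xu, and S. H. Yu, "Random graph matching at Otter's threshold via counting chandeliers," *Proc. STOC*, 2023.

[22] Y. Filmus, G. Kindler, N. Lifshitz, and D. Minzer, "Hypercontractivity on the symmetric group," *Forum Math. Sigma*, 2024.
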